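\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{tikz}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Causal Effect Identification\\ in Two Heterogeneous Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the identification of a linear treatment effect under a latent confounder, given two environments that differ in one unknown parameter. Kivva, Akbari, Salehkaleybar and Kiyavash showed, under non-Gaussianity conditions, that the effect is unique if a coefficient of the confounder changes, and is determined up to two candidates if the noise of the treatment or of the confounder changes. We give a short, self-contained and constructive proof. The $n$-th cumulant of the residual $bT-Y$ is a polynomial in $b$, and we subtract these polynomials across the environments. A change of noise leaves one $n$-th power, whose root is a candidate. A change of coefficient leaves two $n$-th powers, which a classical Hessian identity separates. The argument also weakens the non-Gaussianity conditions and removes an exceptional set of coefficients.
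\end{abstract}

\section{Introduction}\label{sec:intro}

When an unobserved variable drives both a treatment and its outcome, regression mixes the causal effect with the influence of that variable. Even in a linear model with non-Gaussian noises, one observational distribution does not separate the two \citep{salehkaleybar2020}. Data from a second environment can help, because the mechanisms shared by the environments cancel when the distributions are compared.

\citet{kivva2025} made this precise for a treatment $T$, an outcome $Y$ and a latent confounder $U$ (Figure~\ref{fig:graph}). Their main theorem concerns two environments that differ in a single parameter, which the observer does not know. Its proof consists of four identification arguments, one for each parameter, and a test that chooses among them. The arguments for the two coefficients expand mixed moments into double binomial sums. One then splits into cases by the parity of the first non-Gaussian moment, and the other discards a null set of coefficients. Two of the four arguments also invoke the cross-moment theorem of \citet{kivva2023}.

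In this paper we derive the theorem from two polynomial identities, \eqref{eq:P} and \eqref{eq:H} below. From probability we use only the definition and additivity of cumulants, and the standard criterion for moments to determine a law. Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \citet{kivva2025} (Theorem~\ref{th:main}) with one short argument for both noises and one for both coefficients. Neither needs moment expansions, parity cases, genericity or an earlier identification theorem.
\item For a change of coefficient, the same proof gives more. It suffices that either of the two noises entering $T$ be non-Gaussian, no null set is excluded, and the two coefficients may change together if their ratio changes (Theorem~\ref{th:coef}).
\item As a complement, we determine exactly when a change of noise leaves only two possible effects (Proposition~\ref{prop:gauss}).
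\end{itemize}

\section{Preliminaries}

\subsection{Notation}

A superscript $(i)$, with $i\in\{1,2\}$, denotes the environment. We drop it from quantities that do not vary. All polynomials are in one real variable $b$. A prime denotes differentiation in $b$, and $P\neq0$ means that $P$ is not the zero polynomial.

The cumulants of a random variable $X$ with finite moments are defined by the identity of formal power series
\[
\sum_{n\ge1}\kappa_n(X)\frac{z^n}{n!}=\log\sum_{n\ge0}\E[X^n]\frac{z^n}{n!}.
\]
Thus moments and cumulants determine each other, $\kappa_2$ is the variance, and a Gaussian variable has $\kappa_n=0$ for $n\ge3$. Since the logarithm turns products into sums, independent variables satisfy
\begin{equation}\label{eq:add}
\kappa_n(a_1X_1+a_2X_2)=a_1^n\kappa_n(X_1)+a_2^n\kappa_n(X_2).
\end{equation}

\subsection{Identifiability from multi-domain observations}

We consider pairs $(\M^{(1)},\M^{(2)})$ of structural causal models (SCMs). The following three assumptions apply to every pair in the paper.

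\begin{assumption}[Linear SCM with invariant effect]\label{ass:lin}
The model $\M^{(i)}$ is
\begin{equation}\label{eq:scm}
\begin{cases}
U^{(i)}:=\eps_u^{(i)},\\
T^{(i)}:=\alpha^{(i)}U^{(i)}+\eps_t^{(i)},\\
Y^{(i)}:=\beta T^{(i)}+\gamma^{(i)}U^{(i)}+\eps_y^{(i)},
\end{cases}
\end{equation}
with three mutually independent noises. Only the law of $(T^{(i)},Y^{(i)})$ is observed.
\end{assumption}

\begin{assumption}[Compatibility with the graph]\label{ass:graph}
The noises $\eps_u^{(i)}$ and $\eps_t^{(i)}$ have positive variance. Each of $\alpha$ and $\gamma$ is nonzero in at least one environment.
\end{assumption}

\begin{assumption}[Moments]\label{ass:mom}
Each noise $\eps$ has finite moments, and $\sum_n\E[\eps^n]z^n/n!$ has a positive radius of convergence.
\end{assumption}

Assumptions~\ref{ass:lin} and~\ref{ass:mom} are Assumptions 1--4 of \citet{kivva2025}. Assumption~\ref{ass:graph} states conventions used in their proofs, which divide by $\alpha$, take $\gamma\ne0$ and take the two variances to be positive. They also center the noises, which we do not need to do.

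A law satisfying Assumption~\ref{ass:mom} is the only law with its moments \citep[Theorem~30.1]{billingsley1995}. This has two consequences.
\begin{itemize}
\item[(K1)] Two noises with different laws differ in some cumulant.
\item[(K2)] A noise is non-Gaussian if and only if it has a nonzero cumulant of some order $n\ge3$.
\end{itemize}

Let $\F\subseteq\{\alpha,\gamma,\eps_u,\eps_t,\eps_y\}$ be the set of coefficients and noise laws that differ between the two models. A \emph{single-change pair} is a pair with $|\F|=1$.

\begin{definition}[Identifiability]
Two pairs are \emph{equivalent} if they give the same law of $(T^{(i)},Y^{(i)})$ for each $i$. The \emph{identified set} $\B$ of a single-change pair is the set of treatment effects of all single-change pairs equivalent to it. The effect is \emph{identifiable} if $\B=\{\beta\}$.
\end{definition}

The competing pairs may change any one of the five parameters, and their noises may be Gaussian.

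\section{Main result}

\begin{figure}[h]
\centering
\begin{tikzpicture}[v/.style={circle,draw,thick,inner sep=1pt,minimum size=26pt}]
\node[v] (T) at (-1.6,0) {$T^{(i)}$};
\node[v] (Y) at (1.6,0) {$Y^{(i)}$};
\node[v,dashed] (U) at (0,1.5) {$U^{(i)}$};
\draw[-latex,thick] (T)--(Y) node[midway,above] {$\beta$};
\draw[-latex,thick,dashed] (U)--(T) node[midway,above left] {$\alpha^{(i)}$};
\draw[-latex,thick,dashed] (U)--(Y) node[midway,above right] {$\gamma^{(i)}$};
\end{tikzpicture}
\caption{The graph of \eqref{eq:scm}. The dashed node is not observed.}
\label{fig:graph}
\end{figure}

\begin{theorem}\label{th:main}
Let $(\M^{(1)},\M^{(2)})$ be a single-change pair.
\begin{itemize}
\item[(a)] If $\F\subset\{\alpha,\gamma\}$ and at least one of $\eps_t,\eps_u$ is non-Gaussian, then $\B=\{\beta\}$.
\item[(b)] If $\F\subset\{\eps_t,\eps_u\}$, then $\B$ contains the two distinct numbers $\beta$ and $\beta+\gamma/\alpha$. It contains nothing else if the invariant one of these two noises is non-Gaussian.
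\item[(c)] Suppose that $\F=\{\eps_t\}$, or that $\F=\{\eps_u\}$ and $\eps_t$ is non-Gaussian. Then $\beta$ is among the at most two candidates that Algorithm~\ref{alg:noise} computes from the observed laws alone.
\end{itemize}
\end{theorem}

This contains Theorem~3.1 of \citet{kivva2025}, whose case-specific hypotheses are listed in their Theorems~3.2--3.5. There, a change in $\eps_t$ needs no further hypothesis. A change in $\eps_u$ or $\gamma$ needs $\eps_t$ to be non-Gaussian. A change in $\alpha$ needs $\eps_u$ to be non-Gaussian and the coefficients to avoid a null set.\footnote{They state non-Gaussianity as $\E[\eps^n]\ne(n-1)\E[\eps^{n-2}]\E[\eps^2]$ for some $n$. A centered Gaussian gives equality for all $n\ge2$, so their condition implies ours.}

The proof studies the residual $bT-Y$ as the trial effect $b$ varies. By \eqref{eq:scm},
\[
bT^{(i)}-Y^{(i)}=(b-\beta)\,\eps_t^{(i)}+\ell_i(b)\,\eps_u^{(i)}-\eps_y^{(i)},
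\qquad \ell_i(b):=\alpha^{(i)}(b-\beta)-\gamma^{(i)}.
\]
Write $t_n,u_n,y_n$ for the $n$-th cumulants of $\eps_t,\eps_u,-\eps_y$. Then \eqref{eq:add} gives
\begin{equation}\label{eq:P}
\boxed{\;P_n^{(i)}(b):=\kappa_n\big(bT^{(i)}-Y^{(i)}\big)=t_n^{(i)}(b-\beta)^n+u_n^{(i)}\ell_i(b)^n+y_n^{(i)}.\;}
\end{equation}
These polynomials depend only on the observed laws. So do their difference and its Hessian,
\[
\Delta_n:=P_n^{(1)}-P_n^{(2)},\qquad H_n:=(n-1)(\Delta_n')^2-n\,\Delta_n\Delta_n''.
\]
Up to a constant factor, $H_n$ is the Hessian determinant of $\Delta_n$ viewed as a binary form of degree $n$. We use only the displayed definition.

Sections~\ref{sec:noise} and~\ref{sec:coef} read the effect off these polynomials for the two kinds of change. Section~\ref{sec:detect} tells the kinds apart, and Section~\ref{sec:nonid} shows that the second candidate cannot be discarded. Proofs not given in this section are in Appendix~\ref{apx:proofs}.

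\subsection{The case $\F=\{\eps_t\}$ or $\F=\{\eps_u\}$}\label{sec:noise}

Here $\ell_1=\ell_2=\alpha(b-\delta)$, where $\delta:=\beta+\gamma/\alpha\ne\beta$. Of the two summands of $T=\eps_t+\alpha\eps_u$, call the varying one $V^{(i)}$ and the invariant one $Z$. Put $(r,s):=(\beta,\delta)$ if $\F=\{\eps_t\}$, and $(r,s):=(\delta,\beta)$ if $\F=\{\eps_u\}$. In both cases \eqref{eq:P} reads
\begin{equation}\label{eq:Pnoise}
P_n^{(i)}(b)=\kappa_n(V^{(i)})(b-r)^n+\kappa_n(Z)(b-s)^n+y_n.
\end{equation}
Subtracting the environments isolates the first term and gives $r$. Differentiating at $r$ isolates the second term and gives $s$.

\begin{algorithm}[ht]
\caption{A noise changes}\label{alg:noise}
\textbf{Input:} the polynomials $P_n^{(i)}$
\begin{algorithmic}[1]
\STATE $\hat r\gets$ the root of the first nonzero polynomial among $\Delta_1,\Delta_2,\dots$
\IF{$(P_n^{(1)})''(\hat r)\ne0$ for some $n\ge3$}
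\STATE $\hat s\gets\hat r-(n-1)\,(P_n^{(1)})'(\hat r)\big/(P_n^{(1)})''(\hat r)$, for the least such $n$
\RETURN $(\hat r,\hat s)$
\ENDIF
\RETURN $\hat r$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:noise}
Suppose that $\F=\{\eps_t\}$ or $\F=\{\eps_u\}$. Algorithm~\ref{alg:noise} returns $(r,s)$ if $Z$ is non-Gaussian, and returns $r$ alone otherwise.
\end{theorem}

An observer who knows $\F$ therefore takes the first output when $\eps_t$ changes and the second when $\eps_u$ changes. This recovers Theorems~3.2 and~3.3 of \citet{kivva2025}.

\subsection{The case $\F\subseteq\{\alpha,\gamma\}$}\label{sec:coef}

Put $w:=\alpha^{(1)}\gamma^{(2)}-\alpha^{(2)}\gamma^{(1)}$. If exactly one coefficient changes, then $w$ equals $\gamma(\alpha^{(1)}-\alpha^{(2)})$ or $\alpha(\gamma^{(2)}-\gamma^{(1)})$, so $w\ne0$ by Assumption~\ref{ass:graph}. The noises are invariant, so \eqref{eq:P} gives $\Delta_n=u_n(\ell_1^n-\ell_2^n)$. Since $\ell_i'=\alpha^{(i)}$, for $n\ge2$ we have
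\begin{align*}
H_n&=n^2(n-1)u_n^2\Big[\big(\ell_1'\ell_1^{n-1}-\ell_2'\ell_2^{n-1}\big)^2-\big(\ell_1^n-\ell_2^n\big)\big((\ell_1')^2\ell_1^{n-2}-(\ell_2')^2\ell_2^{n-2}\big)\Big]\\
&=n^2(n-1)u_n^2\,(\ell_1\ell_2)^{n-2}\,(\ell_1\ell_2'-\ell_1'\ell_2)^2.
\end{align*}
As $\ell_1\ell_2'-\ell_1'\ell_2=w$, this says
\begin{equation}\label{eq:H}
\boxed{\;H_n=n^2(n-1)\,u_n^2\,w^2\,(\ell_1\ell_2)^{n-2}.\;}
\end{equation}
At any order $n\ge3$, then, either the confounder is absent from $P_n^{(1)}$, or $H_n$ reveals $\ell_1$ and $\ell_2$ up to scale. In the second case we can subtract the confounder from $P_2^{(1)}$.

\begin{algorithm}[ht]
\caption{A coefficient changes}\label{alg:coef}
\textbf{Input:} the polynomials $P_n^{(i)}$
\begin{algorithmic}[1]
\FOR{$n=3,4,\dots$}
\IF{$H_n\ne0$}
\STATE $q_j\gets(b-\rho_j)^2$ for the distinct roots $\rho_1,\rho_2$ of $H_n$; if it has only one root, $q_2\gets1$
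\STATE write $\Delta_2=\lambda_1q_1+\lambda_2q_2$, and let $Q$ be the term $\lambda_jq_j$ with $\lambda_j>0$
\RETURN the root of $(P_2^{(1)}-Q)'$
\ELSIF{$P_n^{(1)}$ is not constant}
\RETURN the root of $(P_n^{(1)})'$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:coef}
Suppose that $\F\subseteq\{\alpha,\gamma\}$ and $w\ne0$. Algorithm~\ref{alg:coef} stops if and only if at least one of $\eps_t,\eps_u$ is non-Gaussian. When it stops, it returns $\beta$.
\end{theorem}

This contains Theorems~3.4 and~3.5 of \citet{kivva2025}.

\subsection{Detecting the source of change}\label{sec:detect}

The constant $H_2$ is the discriminant of $\Delta_2$. It decides which of the two algorithms applies.

\begin{lemma}\label{lem:detect}
For a single-change pair, $\F\subset\{\alpha,\gamma\}$ if and only if $H_2\ne0$, and $\F=\{\eps_y\}$ if and only if every $\Delta_n$ is constant. Hence the observed laws determine which of the sets $\{\alpha,\gamma\}$, $\{\eps_t,\eps_u\}$, $\{\eps_y\}$ contains $\F$.
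\end{lemma}

\begin{remark}
We never need to distinguish $\alpha$ from $\gamma$, and doing so is not always possible. If $\eps_u$ is symmetric, replacing $U^{(2)}$ by $-U^{(2)}$ turns a change of sign in $\alpha$ into a change of sign in $\gamma$.
\end{remark}

\subsection{Non-identifiability}\label{sec:nonid}

The next construction is due to \citet{salehkaleybar2020}. \citet{kivva2025} use it for the same purpose.

\begin{theorem}\label{th:swap}
If $\F=\{\eps_t\}$ or $\F=\{\eps_u\}$, then $\delta=\beta+\gamma/\alpha$ belongs to $\B$.
\end{theorem}

\begin{proof}
Exchange the two summands of $T$ by setting
\[
\tilde\eps_u^{(i)}=\eps_t^{(i)},\quad \tilde\eps_t^{(i)}=\alpha\eps_u^{(i)},\quad \tilde\eps_y=\eps_y,\quad \tilde\alpha=1,\quad \tilde\gamma=-\gamma/\alpha,\quad \tilde\beta=\delta.
\]
This is a single-change pair. In each environment $\tilde T=T$ and $\tilde Y=\beta T+(\gamma/\alpha)(T-\eps_t)+\eps_y=Y$.
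\end{proof}

Some hypothesis is needed for $\B$ to have only two elements. Say that a variable has a \emph{Gaussian factor} if its law is the convolution of some law with a Gaussian law of positive variance. The following complement is not used in the proof of Theorem~\ref{th:main}.

\begin{proposition}\label{prop:gauss}
In the setting of Section~\ref{sec:noise}, let $Z$ be Gaussian. If $\eps_y$ has a Gaussian factor, or if both $V^{(1)}$ and $V^{(2)}$ have one, then $\B$ contains an interval of positive length. Otherwise $\B=\{\beta,\delta\}$.
\end{proposition}

Together with Theorem~\ref{th:main}(b), this decides whether $|\B|=2$ for every single-change pair with $\F\subset\{\eps_t,\eps_u\}$. In particular, $\B$ is infinite if all the noises of such a pair are Gaussian.

\section{Related Work}\label{sec:related}

Two lines of research meet in this problem. The first compares environments, through invariant conditional laws \citep{peters2016} or differences of second moments \citep{rothenhausler2019}. The closest work is \citet{kivva2025}, to whom the theorem is due, and theirs is the only earlier proof of it that we know. Several of our steps have counterparts there. Line~1 of Algorithm~\ref{alg:noise} is a cumulant form of their first algorithm. The quadratic $\Delta_2$ appears in their treatment of $\alpha$, and the test $H_2\ne0$ is their comparison of two ratios with the denominators cleared. What we add is the use of the polynomials $\Delta_n$ of higher order and their Hessians, which replaces both of their long arguments at once. More recently, \citet{schur2026} identified effects by adjusting for differences of regression functions across environments. Their setting includes a change in $\gamma$. As they point out, their positivity condition fails there if $\E[U\mid T]$ is injective in $T$, so their result does not imply the present one.

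The second line uses non-Gaussianity. Recovering a slope as a ratio of cumulants goes back to \citet{geary1942}. Line~3 of Algorithm~\ref{alg:noise} and the last line of Algorithm~\ref{alg:coef} are ratios of this kind, and the former takes the place of the cross-moment routine of \citet{kivva2023}. The role of Gaussian factors was found by \citet{reiersol1950} for errors in variables, and Proposition~\ref{prop:gauss} adapts his idea to two environments. \citet{lewbel2020} study the model \eqref{eq:scm} in one environment under a sign restriction. \citet{schkoda2024} obtain the possible effects in one environment as roots of polynomials built from cumulants, assuming generic coefficients and cumulants; see also \citet{tramontano2025}. Cumulant tensors from several contexts are decomposed jointly by \citet{leyescarreno2024} and \citet{wang2024}.

Both of our identities are classical in form. Equation~\eqref{eq:P} is the usual decomposition of a cumulant tensor, written as a polynomial. Splitting a sum of two powers by means of its Hessian belongs to the invariant theory of Cayley and Sylvester; see \citet[Section~5]{kung1984}.

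\section{A Worked Example}

Let all noises be centered exponential variables of rate one, so that $\kappa_2=1$ and $\kappa_3=2$. Take $\alpha=\beta=1$, $\gamma^{(1)}=1$ and $\gamma^{(2)}=2$. The observer sees
\[
P_2^{(1)}=2b^2-6b+6,\qquad P_2^{(2)}=2b^2-8b+11,\qquad \Delta_3=6b^2-30b+38.
\]
Least squares minimizes $P_2^{(i)}$ and gives the biased slopes $3/2$ and $2$. Since $\Delta_2=2b-5$ and $H_2=4\ne0$, a coefficient has changed. Algorithm~\ref{alg:coef} computes $H_3=72(b-2)(b-3)$ and writes $\Delta_2=(b-2)^2-(b-3)^2$. It then forms $P_2^{(1)}-(b-2)^2=(b-1)^2+1$ and returns $\beta=1$.

\section{Conclusion}

We proved the single-change identification theorem by subtracting the cumulant polynomials of the residual $bT-Y$ across environments. The difference is one power when $\eps_t$ or $\eps_u$ changes, and two powers when a coefficient changes. In each case the possible effects follow by differentiation. Our results concern population laws. The finite-sample behavior of the two algorithms, including the choice of the order $n$ from data, is left for future work.

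\appendix
\section{Proofs}\label{apx:proofs}

\begin{proof}[Proof of Theorem~\ref{th:noise}]
By \eqref{eq:Pnoise}, $\Delta_k=\big(\kappa_k(V^{(1)})-\kappa_k(V^{(2)})\big)(b-r)^k$. By (K1) this is nonzero for some $k\ge1$, so $\hat r=r$. For $n\ge3$, differentiating \eqref{eq:Pnoise} at $r$ gives
\[
(P_n^{(1)})'(r)=n\,\kappa_n(Z)(r-s)^{n-1},\qquad
(P_n^{(1)})''(r)=n(n-1)\,\kappa_n(Z)(r-s)^{n-2}.
\]
Since $r\ne s$, (K2) shows that the second quantity is nonzero for some $n\ge3$ exactly when $Z$ is non-Gaussian. For such $n$, the ratio of the two quantities is $(r-s)/(n-1)$, so $\hat s=s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:coef}]
Consider the step of order $n\ge3$. By \eqref{eq:H}, $H_n\ne0$ if and only if $u_n\ne0$.

If $u_n=0$, then $P_n^{(1)}=t_n(b-\beta)^n+y_n$. The algorithm returns $\beta$ if $t_n\ne0$, and moves on if $t_n=0$.

If $u_n\ne0$, then $H_n$ has the same roots as $\ell_1\ell_2$. Since $w\ne0$, the affine functions $\ell_1,\ell_2$ are linearly independent. So either they have distinct roots, or one has a root and the other is a nonzero constant. In both cases $q_1,q_2$ are linearly independent, and are positive multiples of $\ell_1^2,\ell_2^2$ in some order. The expansion in line~4 is therefore $\Delta_2=u_2\ell_1^2-u_2\ell_2^2$, and $u_2>0$ gives $Q=u_2\ell_1^2$. By \eqref{eq:P},
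\[
P_2^{(1)}-Q=t_2(b-\beta)^2+y_2
\]
with $t_2>0$, so the algorithm returns $\beta$.

Thus the algorithm stops exactly when $(t_n,u_n)\ne(0,0)$ for some $n\ge3$. By (K2), this means that $\eps_t$ or $\eps_u$ is non-Gaussian.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
If $\alpha$ or $\gamma$ changes, then $H_2=4u_2^2w^2\ne0$ by \eqref{eq:H}, and in particular $\Delta_2$ is not constant. If $\eps_t$ or $\eps_u$ changes, then each $\Delta_k$ is a scalar multiple of $(b-r)^k$ by \eqref{eq:Pnoise}. Hence $H_2=0$, and some $\Delta_k$ is nonconstant by (K1). If $\eps_y$ changes, then every $\Delta_n$ is constant by \eqref{eq:P}, and $H_2=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take any equivalent single-change pair, with effect $\tilde\beta$. It has the same polynomials $P_n^{(i)}$, so each algorithm behaves identically on the two pairs.

(a) By Theorem~\ref{th:coef}, Algorithm~\ref{alg:coef} stops and returns $\beta$. By Lemma~\ref{lem:detect}, the second pair also changes exactly one coefficient. So Theorem~\ref{th:coef} applies to it too, and the same output equals $\tilde\beta$.

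(b) Theorem~\ref{th:swap} gives $\{\beta,\delta\}\subseteq\B$. If the invariant noise is non-Gaussian, Algorithm~\ref{alg:noise} returns the two numbers $\beta,\delta$ in some order, by Theorem~\ref{th:noise}. By Lemma~\ref{lem:detect}, the second pair also changes $\eps_t$ or $\eps_u$. Since the output has two entries, Theorem~\ref{th:noise} applied to that pair shows that one of them is $\tilde\beta$.

(c) By Theorem~\ref{th:noise}, $\beta$ is the first output if $\F=\{\eps_t\}$. It is the second output if $\F=\{\eps_u\}$ and $\eps_t$ is non-Gaussian.
\end{proof}

\section{The Complementary Gaussian Case}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
We have $T^{(i)}=V^{(i)}+Z$ and $X^{(i)}:=Y^{(i)}-rT^{(i)}=(s-r)Z+\eps_y$. By moving constants into $V^{(i)}$ and $\eps_y$, we may assume that $Z$ is centered. Let $v>0$ be its variance, and put $c:=\operatorname{Cov}(T^{(i)},X^{(i)})=(s-r)v\ne0$. Writing $\varphi$ for characteristic functions, we get
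\begin{equation}\label{eq:cf}
\varphi_{(T^{(i)},X^{(i)})}(x,z)=\varphi_{V^{(i)}}(x)\,e^{-vx^2/2}\cdot\varphi_{\eps_y}(z)\,e^{-c^2z^2/(2v)}\cdot e^{-cxz}.
\end{equation}

By Lemma~\ref{lem:detect} and Theorem~\ref{th:noise}, an equivalent single-change pair also changes $\eps_t$ or $\eps_u$, has the same $r$, and has a Gaussian invariant summand $\tilde Z$. Center $\tilde Z$ as above, and let $\tilde v$ be its variance. This pair has the same $c$, so its effect is $r$ or $\tilde s=r+c/\tilde v$. By \eqref{eq:cf}, a pair of this form is equivalent to the given one if and only if, for $i=1,2$,
\begin{equation}\label{eq:transfer}
\varphi_{\tilde V^{(i)}}(x)=\varphi_{V^{(i)}}(x)\,e^{(\tilde v-v)x^2/2},
\qquad
\varphi_{\tilde\eps_y}(z)=\varphi_{\eps_y}(z)\,e^{c^2(1/\tilde v-1/v)z^2/2}.
\end{equation}
If $\tilde v>v$, the first equation gives both $V^{(i)}$ a Gaussian factor. If $\tilde v<v$, the second gives $\eps_y$ one. So if neither Gaussian-factor condition holds, then $\tilde v=v$ and $\tilde s=s$. With Theorem~\ref{th:swap}, this gives $\B=\{\beta,\delta\}$.

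Conversely, if both $V^{(i)}$ have a Gaussian factor, then \eqref{eq:transfer} defines probability laws for all $\tilde v$ slightly above $v$. If $\eps_y$ has one, it does so for all $\tilde v$ slightly below $v$. Take independent variables with these laws and $\tilde Z\sim N(0,\tilde v)$, and set
\[
\tilde\eps_u^{(i)}=\tilde V^{(i)},\quad \tilde\eps_t=\tilde Z,\quad \tilde\alpha=1,\quad \tilde\gamma=-c/\tilde v,\quad \tilde\beta=r+c/\tilde v.
\]
The laws of $\tilde V^{(1)}$ and $\tilde V^{(2)}$ differ, and their variances are positive for $\tilde v$ near $v$. Assumption~\ref{ass:mom} is equivalent to finiteness of the moment generating function near zero, which is preserved when an independent Gaussian summand is added or removed. We therefore obtain equivalent single-change pairs, and their effects $r+c/\tilde v$ fill an interval.
\end{proof}

\end{document}
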